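\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf An energy proof of the error formula for almost equitable
clustering of connected mass-damper networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Monshizadeh and van der Schaft for
the $\calH_2$ error made when a connected linear mass-damper network is
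clustered along an almost equitable partition. After an impulse, the
difference between the full and the clustered motion is itself a free motion
of the network, with zero total momentum. It therefore dissipates all of its
initial kinetic energy, and the sum of these energies over the inputs is the
formula. The argument carries over to mass-spring-damper networks, provided
that the partition is almost equitable for both the springs and the dampers,
and that the dampers alone connect the graph.
\end{abstract}

\section{Introduction}

This paper revisits an error formula that was obtained in two stages.
Monshizadeh, Trentelman and Camlibel \cite{MTC} determined the $\calH_2$
error caused by clustering a connected consensus network along an almost
equitable partition. Monshizadeh and van der Schaft \cite[Theorem~6]{MS} then
allowed arbitrary positive masses at the vertices. They showed that an input
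acting on a mass $m$, in a cell of total mass $\sigma$, contributes exactly
$\frac12(\frac1m-\frac1\sigma)$ to the squared error.

Our contribution is a proof of the latter theorem by \emph{one energy
balance, applied to the error itself}. The same balance proves the
second-order version, which is stated without proof in \cite{MS}, when the
dampers connect the graph. We show by example that it is not enough for the
springs and dampers to do so jointly.

The proof in \cite{MS} completes the characteristic vectors of the cells to a
basis and block-diagonalizes the dynamics. It evaluates the norms of the full
and reduced transfer matrices $G$ and $\hat G$ from their Gramians, with the
help of an eigenvector expansion, and concludes by the orthogonality relation
$\norm{G-\hat G}_2^2=\norm{G}_2^2-\norm{\hat G}_2^2$. Jongsma et al.\
\cite[Lemma~8 and Theorem~9]{JMGBT} follow the same plan to obtain bounds for
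general linear agents and a different output; see also the survey
\cite[Section~3.1]{CST}. The present proof is simpler in two respects:
(1)~neither $\norm{G}_2$ nor $\norm{\hat G}_2$ is computed, so that the
Gramians, the change of basis and the orthogonality relation all disappear;
(2)~the error tends to zero, so that there is no consensus limit to identify
and no need for eigenvectors.

The two ingredients that remain are known, and both are proved below. One is
the invariance property of almost equitable partitions, found in \cite{CDR}
for unweighted graphs and in \cite{MTC,MS} for weighted ones, and applied to
quotient dynamics in \cite{OYSB}. The other is the energy balance of a
mass-damper system, an instance of the dissipation equality of \cite{W},
which is noted in \cite{MS} and used there in matrix form to integrate the
Gramians.

\subsection{Graph-theoretic preliminaries}

We consider a graph with vertices $1,\dots,n$ and $k$ arbitrarily oriented
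edges, possibly parallel, without self-loops. Let $D\in\R^{n\times k}$ be its
incidence matrix, $R$ the diagonal matrix of nonnegative edge weights, and
$L=DRD^T$. If $r_{jl}$ is the total weight of the edges joining $j$ and $l$,
then
\begin{equation}\label{e:L}
(Lz)_j=\sum_l r_{jl}(z_j-z_l),\qquad
z^TLz=\sum_{j<l}r_{jl}(z_j-z_l)^2 .
\end{equation}
We write $\ones_C$ for the characteristic vector of a set $C$ of vertices,
$\ones_i$ for that of $\{i\}$, and $\ones$ for that of all vertices. Thus
$\ones^TL=0$.

The graph is called \emph{connected} if its edges of positive weight connect
all vertices. By \eqref{e:L}, $z^TLz$ then vanishes only on multiples of
$\ones$. This is the sense in which connectivity is used in \cite{MS}, where
it serves to make zero a simple eigenvalue. Remark~\ref{r:zero} treats all
other nonnegative weights.

\section{Clustering of first-order network systems}

Let $M=\diag(m_1,\dots,m_n)$ with all $m_j>0$. In terms of the velocities
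$v$, the mass-damper system on the graph is
\begin{equation}\label{e:full}
M\dot v=-Lv+Eu,\qquad y=R^{\frac12}D^Tv .
\end{equation}
Each column of $E$ equals $\ones_i$ for some vertex $i$. These forced
vertices form the list $V_f$, with one entry per column.

Given a partition of the vertices into cells $C_1,\dots,C_{\hat n}$, put
$P=[\,\ones_{C_1}\ \cdots\ \ones_{C_{\hat n}}]$, $\hat L=P^TLP$ and
$\hat M=P^TMP$. The matrix $\hat M$ is diagonal and lists the total masses of
the cells. We denote by $\sigma_M^i$ the total mass of the cell containing
$i$. The clustered system is
\begin{equation}\label{e:red}
\hat M\dot{\hat v}=-\hat L\hat v+P^TEu,\qquad
\hat y=R^{\frac12}D^TP\hat v .
\end{equation}
These are the models of \cite{MS}, whose states are the momenta $Mv$ and
$\hat M\hat v$. The entries of $\hat y$ on edges inside a cell are zero; we
keep them so that $y-\hat y$ is defined.

Let $G$ and $\hat G$ be the transfer matrices of \eqref{e:full} and
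\eqref{e:red}. The squared $\calH_2$-norm is the total energy of the impulse
responses, that is,
\begin{equation}\label{e:H2}
\Xi:=\norm{G-\hat G}_2^2
=\sum_{i\in V_f}\int_0^\infty\norm{y^i(t)-\hat y^i(t)}^2\,dt ,
\end{equation}
where $y^i$ and $\hat y^i$ are the outputs produced, from rest, by a unit
impulse in the input acting at $i$.

\subsection{The error for an almost equitable partition}

\begin{definition}[{\cite[Definition~4]{MS}}]\label{d:AEP}
The partition is \emph{almost equitable} if for all $p\ne q$ there is a real
number $w_{pq}$ such that $\frac1{m_j}\sum_{l\in C_q}r_{jl}=w_{pq}$ for every
$j\in C_p$.
\end{definition}

\begin{proposition}\label{p:lift}
If the partition is almost equitable, then $LP=MP\hat M^{-1}\hat L$.
\end{proposition}

\begin{proof}
For $z\in\R^{\hat n}$ and $j\in C_p$, \eqref{e:L} gives
$(M^{-1}LPz)_j=\sum_{q\ne p}w_{pq}(z_p-z_q)$, which depends on $j$ only
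through $p$. Hence $LP=MPA$ for some matrix $A$. Multiplying on the left by
$P^T$ gives $\hat L=\hat MA$.
\end{proof}

We now prove the error formula, for a connected graph and an almost equitable
partition. Apply a unit impulse at a vertex $i$, whose cell is $C$, and let
$e:=v-P\hat v$. The impulse gives velocity $1/m_i$ to the vertex $i$ in
\eqref{e:full}, and velocity $1/\sigma_M^i$ to the cell $C$ in \eqref{e:red}.
Afterwards $M\dot v=-Lv$ and, by Proposition~\ref{p:lift},
$MP\dot{\hat v}=-LP\hat v$. Therefore
\begin{equation}\label{e:err}
M\dot e=-Le,\qquad e(0)=\frac{\ones_i}{m_i}-\frac{\ones_C}{\sigma_M^i},
\end{equation}
and the kinetic energy $H(e):=\frac12e^TMe$ satisfies
\begin{equation}\label{e:bal}
-\frac{d}{dt}H(e)=e^TLe=\norm{y^i-\hat y^i}^2 .
\end{equation}
The total momentum $\ones^TMe$ starts at $1-1=0$ and is conserved, since
$\ones^TL=0$. The subspace $\{z\mid\ones^TMz=0\}$ contains no nonzero
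multiple of $\ones$, so $z^TLz$ is positive definite on it. Thus
$e^TLe\ge cH(e)$ for a constant $c>0$, and \eqref{e:bal} forces
$H(e(t))\to0$. Integrating \eqref{e:bal} gives
\begin{equation}\label{e:end}
\int_0^\infty\norm{y^i-\hat y^i}^2\,dt=H(e(0))
=\frac12\Big(\frac1{m_i}-\frac2{\sigma_M^i}+\frac1{\sigma_M^i}\Big)
=\frac12\Big(\frac1{m_i}-\frac1{\sigma_M^i}\Big).
\end{equation}
Summation over $i\in V_f$ completes the proof of the theorem of Monshizadeh
and van der Schaft.

\begin{theorem}[{\cite[Theorem~6]{MS}}]\label{t:main}
If the graph is connected and the partition is almost equitable, then the
transfer matrices of \eqref{e:full} and \eqref{e:red} satisfy
\begin{equation}\label{e:main}
\norm{G-\hat G}_2^2
=\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1{\sigma_M^i}\Big).
\end{equation}
\end{theorem}

Each term of \eqref{e:main} has a mechanical meaning. The struck mass has
kinetic energy $1/(2m_i)$. If it sticks at once to the other masses of its
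cell, only $1/(2\sigma_M^i)$ remains, so the term is the energy lost in a
perfectly inelastic collision. The evaluation of $H(e(0))$ in \eqref{e:end}
is an instance of Carnot's classical theorem that this loss equals the
kinetic energy of the lost velocities; see e.g.\ \cite{P}. The damper
constants affect how fast $H(e(0))$ is dissipated but not its amount, which
explains their absence from \eqref{e:main}.

\begin{remark}\label{r:zero}
Suppose that the partition is almost equitable but the edges of positive
weight form several components. Their characteristic vectors span $\ker L$.
Let $a$ be the $M$-orthogonal projection of $e(0)$ onto $\ker L$. Then $e-a$
is a free motion with the same output as $e$, and it stays in the
$M$-orthogonal complement of $\ker L$, where $z^TLz$ is positive definite.
By the argument above, the integral in \eqref{e:end} equals
$H(e(0)-a)=H(e(0))-H(a)$. Now $a=0$ means that $e(0)$ has zero momentum on
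every component, which by \eqref{e:err} means that $C$ lies in the component
of $i$. Hence $\Xi$ is at most the right-hand side of \eqref{e:main}, with
equality if and only if each cell containing a forced vertex lies in a single
component.
\end{remark}

\section{Clustering of second-order network systems}

Let the edges now consist of dampers and springs, with incidence matrices
$D_d$, $D_s$ and nonnegative diagonal weight matrices $R$, $K$. Put
$L_d=D_dRD_d^T$ and $L_s=D_sKD_s^T$. In terms of the displacements $\xi$, the
system is
\begin{equation}\label{e:full2}
M\ddot\xi+L_d\dot\xi+L_s\xi=Eu,\qquad y=R^{\frac12}D_d^T\dot\xi .
\end{equation}
This is the port-Hamiltonian model \cite[(19)]{MS}, with elongations
$D_s^T\xi$ and momenta $M\dot\xi$.\footnote{As in that model, $u$ is a force.
Eliminating the elongations gives \cite[(20)]{MS} with $E\dot u$ in place of
$Eu$.} With $\hat L_d=P^TL_dP$ and $\hat L_s=P^TL_sP$, the clustered system
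is
\begin{equation}\label{e:red2}
\hat M\ddot{\hat\xi}+\hat L_d\dot{\hat\xi}+\hat L_s\hat\xi=P^TEu,\qquad
\hat y=R^{\frac12}D_d^TP\dot{\hat\xi}.
\end{equation}

Assume that the partition is almost equitable for the dampers and for the
springs, and that the dampers of positive weight connect all vertices. After
a unit impulse at $i$, put $\eta:=\xi-P\hat\xi$ and $e:=\dot\eta$.
Proposition~\ref{p:lift}, which does not use connectivity, applies to both
$L_d$ and $L_s$. It gives
\begin{equation}\label{e:err2}
M\dot e=-L_de-L_s\eta,\qquad \eta(0)=0,
\end{equation}
with $e(0)$ as in \eqref{e:err}. The total energy
$H:=\frac12e^TMe+\frac12\eta^TL_s\eta$ has the same initial value as before,
and
\[
-\dot H=e^TL_de=\norm{y^i-\hat y^i}^2 .
\]
It remains to check that $H\to0$. Again $\ones^TMe=0$ at all times, so
$e^TL_de\ge c\norm{e}^2$ for some $c>0$. Since $H\ge0$, it follows that $e$
is square integrable. Its entries are finite linear combinations of functions
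$t^l\exp(\lambda t)$, and such a combination is square integrable only if
every $\lambda$ occurring in it has negative real part. Hence $e$ and
$\dot e$ decay exponentially. Consequently $\eta$ is bounded, and
$L_s\eta\to0$ by \eqref{e:err2}. So $H\to0$, and \eqref{e:end} holds again.
We have proved the following.

\begin{theorem}\label{t:second}
If the partition is almost equitable for both the dampers and the springs,
and the dampers of positive weight connect all vertices, then the transfer
matrices of \eqref{e:full2} and \eqref{e:red2} satisfy \eqref{e:main}.
\end{theorem}

The hypothesis on the dampers cannot be replaced by connectivity of the whole
graph.

\begin{example}\label{x:four}
Take four unit masses, unit springs $\{1,3\}$ and $\{2,3\}$, a unit damper
$\{3,4\}$, and one input, at vertex $1$. The graph is connected, and the
partition $\{1,2\},\{3\},\{4\}$ is almost equitable for both kinds of edges.
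The solution of \eqref{e:err2} is $\eta(t)=\frac12(\sin t)(1,-1,0,0)^T$,
which never moves the damper. Thus $\Xi=0$, whereas the right-hand side of
\eqref{e:main} is $\frac14$.
\end{example}

\section{Conclusions and Outlook}

For a connected mass-damper network and an almost equitable partition, we
have obtained the squared $\calH_2$ error directly, as the initial kinetic
energy of the error motions. The same holds with springs under the hypotheses
of Theorem~\ref{t:second}. For a general partition, the first equation in
\eqref{e:err} acquires the force $-(LP-MP\hat M^{-1}\hat L)\hat v$.
Estimating the work done by this force may be a way to bound the error for
such partitions; we have not pursued this here.

\end{document}
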